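# The Cost of Changing Observations Along a Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrière, Maubert, Murano and Rubin extended CTL\*K with an operator $\Delta^o$ that changes an agent's observation power, and showed that it does not make model checking harder. Their operator applies to history formulas only. We show that this restriction is essential. Under synchronous perfect recall, if $\Delta^o$ may also be applied to path formulas, then model checking at knowledge alternation depth $k$ is $k$-EXPSPACE-complete, one exponential above the original logic. Hardness holds for a fixed linear-time formula with a single change of observation. For one agent and a fixed partially ordered set of observations we prove a dichotomy: the problem is PSPACE-complete if each permitted sequence of changes only refines or only coarsens the observation, and EXPSPACE-complete otherwise. With two agents and $k\ge2$, one refinement or one coarsening already costs the exponential. If past operators are added as well, the problem is non-elementary for a single agent.

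## 1 Introduction

What an agent can see of a system may vary during an execution, because sensors fail and access rights are granted or revoked. To reason about this, Barrière, Maubert, Murano and Rubin [1] introduced CTL\*KΔ, in which $\Delta^o\varphi$ says that $\varphi$ holds once the agent has switched to observation $o$. For synchronous perfect recall they gave an EXPTIME model-checking procedure for one agent, a $k$-EXPTIME procedure for knowledge depth $k$, and a reduction that removes the new operator. They concluded that observation change adds nothing to the complexity of model checking.

In their logic $\Delta^o$ stands only in front of a history formula. A temporal operator that follows a change therefore needs a new path quantifier, and the current run is lost. As a result, although CTL\*K contains the linear-time logic LTLK, the syntax of CTL\*KΔ does not contain LTLK with observation change. A simple missing formula is
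$$\Phi_1=\mathsf{A\,F}\,\Delta^{o'}\,\mathsf{F\,K}p .$$
It says that every run has a moment at which a switch to $o'$ lets the agent learn $p$ later *on that run*. It is essentially the opening example of [1] with one more $\mathsf F$. We ask whether the results of [1] extend to such formulas.

The static case is now well understood. Van der Meyden and Shilov [13] proved decidability for LTLK. Bozzelli, Maubert and Murano [3] proved that model checking CTL\*K is $(k-1)$-EXPSPACE-complete at alternation depth $k$, and PSPACE-complete for one agent. Through the reduction of [1], the same bounds hold for CTL\*KΔ. Recently Bollig, Függer, Nowak and Zeinaty [2] showed that past operators make the single-agent linear-time problem EXPSPACE-complete. A similar jump is caused by the operator that forgets the past [7]. Neither of these two works considers changing observations.

We show that observation change along a run costs exactly one exponential, and we determine when a single agent escapes this cost. All entries below are completeness results, for fixed sets of agents and observations.

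| | $\Delta$ on history formulas [1, 3] | $\Delta$ on path formulas |
|---|---|---|
| one agent, monotone changes only | PSPACE | PSPACE |
| one agent, any non-monotone sequence of changes permitted | PSPACE | EXPSPACE |
| two or more agents, three or more observations, depth $k\ge2$ | $(k-1)$-EXPSPACE | $k$-EXPSPACE |

A sequence of changes is monotone if it only refines or only coarsens the observation. So for one agent permanent sensor failures are free, while one temporary failure is not. The last two lower bounds hold for fixed formulas, and $\Phi_1$ itself is EXPSPACE-complete. It follows, with no complexity assumption, that the elimination of $\Delta$ in [1] has no polynomial-time, depth-preserving extension to path formulas. We finally show that together with past operators, $\Delta$ on path formulas makes the single-agent problem non-elementary on a fixed two-state model.

## 2 CTL\*KΔ⁺

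### 2.1 Notation

We let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE is space $\exp_k(n^{O(1)})$, so that 0-EXPSPACE is PSPACE. A *factor* of a word is a finite, possibly empty, contiguous subword. NFA and DFA are nondeterministic and deterministic finite automata.

### 2.2 Syntax

Throughout, $Ag$ and $\mathcal O$ are fixed finite sets of agents and observations.

**Definition 1 (Syntax).** The history formulas $\varphi$ and path formulas $\psi$ of CTL\*KΔ⁺ are
$$\begin{aligned}\varphi&::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf A\psi\mid\mathsf K_a\varphi\mid\Delta^o_a\varphi\\ \psi&::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\Delta^o_a\psi,\end{aligned}$$
where $p$ is a proposition, $a\in Ag$ and $o\in\mathcal O$.

Without the last production this is CTL\*KΔ, and without any $\Delta$ it is CTL\*K. We use $\mathsf E$, $\mathsf F$ and $\mathsf G$ as usual, and omit $a$ when there is one agent.

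List the agents of the knowledge operators along a branch of the syntax tree. The *knowledge depth* of a formula is the greatest length of such a list. Its *alternation depth* is the greatest number of maximal blocks of equal agents in such a list.

### 2.3 Semantics

Models and records are those of [1]. A *model* $M$ consists of a finite set $S$ of states, a left-total transition relation, a valuation, an equivalence relation $\sim_o$ on $S$ for each $o\in\mathcal O$, an initial state $s^\iota$, and an initial observation for each agent. We often define $\sim_o$ by saying what $o$ *shows* in each state: two states are equivalent if it shows the same thing in both.

A *path* is an infinite sequence of states that follows the transitions, and a *history* is a nonempty finite prefix of a path. As in [1], both may start in any state.

A *record* $r$ gives each agent a finite word over $\mathcal O\times\mathbb N$, and $r\cdot(o,n)_a$ appends $(o,n)$ to the word of $a$. At time $n$, agent $a$ *uses* the observation she holds on reaching that time, and then each $o$ such that $(o,n)$ occurs in her word, in order. She keeps the last of these for time $n+1$. A record *stops at* $h$ if it mentions no time after $|h|-1$.

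We write $h\approx^r_a h'$ if $|h|=|h'|$ and $h_i\sim_o h'_i$ for all $i<|h|$ and all $o$ that $a$ uses at time $i$.

**Definition 2 (Semantics).** Propositions, Boolean connectives, $\mathsf X$ and $\mathsf U$ have their usual meaning, and
$$\begin{array}{lcl}
h,r\models\mathsf A\psi&\text{if}&\pi,|h|-1,r\models\psi\text{ for all paths }\pi\text{ extending }h\\
h,r\models\mathsf K_a\varphi&\text{if}&h',r\models\varphi\text{ for all }h'\approx^r_ah\\
h,r\models\Delta^o_a\varphi&\text{if}&h,r\cdot(o,|h|-1)_a\models\varphi\\
\pi,n,r\models\varphi&\text{if}&\pi_{\le n},r\models\varphi\\
\pi,n,r\models\Delta^o_a\psi&\text{if}&\pi,n,r\cdot(o,n)_a\models\psi .
\end{array}$$
We write $M\models\varphi$ if $\varphi$ holds at $s^\iota$ with the empty record.

Only the last clause is new. It agrees with the third when $\psi$ is a history formula.

**Example 3.** Let $o'$ be the observation left after a sensor fails. The formula $\mathsf{E\,G}\,\Delta^{o'}\mathsf G(\mathsf Kp\vee\mathsf K\neg p)$ asks for one run on which the agent keeps track of $p$ after the failure, whenever it occurs. The CTL\*KΔ formula $\mathsf{E\,G}\,\Delta^{o'}\mathsf{E\,G}(\mathsf Kp\vee\mathsf K\neg p)$ instead allows a different continuation for each failure time.

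### 2.4 Model-checking problem

The problem is to decide whether $M\models\varphi$, given $M$ and $\varphi$. Our point of comparison is the following.

**Theorem 4 ([1, 3]).** *For $k\ge1$, model checking CTL\*KΔ at alternation depth at most $k$ is in $(k-1)$-EXPSPACE.*

This bound is proved for CTL\*K in [3]. The reduction of [1, Section 8] preserves alternation depth and multiplies the number of states by the constant $|\mathcal O|^{|Ag|}$. Histories that start in arbitrary states are accommodated by adding a root with a transition to every state.

**Tilings.** Our space lower bounds start from tilings. A *tiling system* has a finite set $D$ of tiles, a set $B\subseteq D$ of *border* tiles, a tile $d_0\in B$, and relations $\mathrm{Hor},\mathrm{Ver}\subseteq D^2$. A *tiling of width $W$* is a sequence $f_0f_1\dots\in D^\omega$ with $f_0=d_0$ such that, for all $i$,
$$(f_i,f_{i+1})\in\mathrm{Hor},\qquad(f_i,f_{i+W})\in\mathrm{Ver},\qquad f_i\in B\iff W\text{ divides }i.$$

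**Lemma 5 (standard, see [14]).** *Let $k\ge1$ and let $L$ be in $k$-EXPSPACE. From a word $z$ one can compute in polynomial time a tiling system and a number $n$ in unary with the following properties. If $z\notin L$, there is a tiling of width $\exp_k(n)$. If $z\in L$, there is no tiling of any width.*

This is the usual encoding of a space-bounded deterministic machine that halts exactly on $L$. Each row is a border tile followed by a configuration. The first row is forced by $d_0$ and $\mathrm{Hor}$, and each row determines the next. There is no tile for a halting state, or for a head that leaves the row.

## 3 Model checking CTL\*KΔ⁺

**Theorem 6.** *For $k\ge1$, model checking CTL\*KΔ⁺ at alternation depth at most $k$ is in $k$-EXPSPACE.*

**Summaries.** Define the *views* of agent $a$ by $v^0_a(h,r)=\emptyset$ and
$$v_a^{j+1}(h,r)=\big\{\big(\mathrm{last}(h'),(v^j_b(h',r))_{b\in Ag}\big)\ \big|\ h'\approx^r_ah\big\}.$$
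These are the components of the $k$-trees of [13, 1]. For $\lambda:Ag\to\{0,\dots,k\}$ and $r$ stopping at $h$, the *$\lambda$-summary* of $(h,r)$ consists of $\mathrm{last}(h)$, the views $v_a^{\lambda(a)}(h,r)$, and the agents' current observations. There are at most $\exp_k(|S|^{O(1)})$ objects of this type.

The update functions of [1, Section 5.2] act on each agent's view separately. From the summary $\sigma$ of $(h,r)$ they therefore compute the summary $\sigma\cdot s$ of $(hs,r)$, and the summary $\sigma[a\leftarrow o]$ of $(h,r\cdot(o,|h|-1)_a)$.

Attach a function $\lambda$ to each occurrence of a subformula. The whole formula gets the constant $k$. Passing under $\mathsf K_a$ keeps $\lambda(a)$ and sets $\lambda(b)$ to $\lambda(a)-1$ for $b\ne a$. Other operators keep $\lambda$. An operator $\mathsf K_a$ in the $i$-th block of its branch then has $\lambda(a)=k-i+1\ge1$.

**Model-checking procedure.** For each history subformula, bottom-up, we compute a table that gives its truth value at $(h,r)$ from the $\lambda$-summary of $(h,r)$. Propositions, Boolean connectives and $\Delta$ are immediate.

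For $\mathsf K_a\varphi$ we need the summaries, of the type attached to $\varphi$, of all $(h',r)$ with $h'\approx_a^rh$. These histories have the same $a$-view and the same current observations as $h$. Their remaining components are listed in $v_a^{\lambda(a)}(h,r)$.

For $\mathsf A\psi$, treat the maximal history subformulas of $\psi$ as atoms. Put $\neg\psi$ in negation normal form, using the dual of $\mathsf U$ and the fact that $\Delta$ commutes with negation. We adapt the translation of LTL into alternating Büchi automata [15]. The alphabet is $S$. The states are pairs $(\chi,\sigma)$ of a subformula occurrence and a summary. Literals are evaluated from the tables, $\wedge$ and $\vee$ are kept, and
$$\begin{aligned}
\delta((\mathsf X\chi,\sigma),s)&=(\chi,\sigma\cdot s)\\
\delta((\chi\mathsf U\chi',\sigma),s)&=\delta((\chi',\sigma),s)\vee\big(\delta((\chi,\sigma),s)\wedge(\chi\mathsf U\chi',\sigma\cdot s)\big)\\
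\delta((\Delta_a^o\chi,\sigma),s)&=\delta((\chi,\sigma[a\leftarrow o]),s).
\end{aligned}$$
The dual of $\mathsf U$ is treated dually. A state is accepting unless its formula is an until.

**Correctness and complexity.** Let $\sigma$ be the summary of $(\pi_{\le n},r)$. By induction on $\chi$, the automaton accepts $\pi_{n+1}\pi_{n+2}\dots$ from $(\chi,\sigma)$ if and only if $\pi,n,r\models\chi$. The case of $\Delta$ is the correctness of the update, and the other cases are as for LTL.

The Miyano–Hayashi construction [8] gives an equivalent nondeterministic Büchi automaton whose states are pairs of sets of states $(\chi,\sigma)$. The formula $\mathsf A\psi$ fails exactly when the product of this automaton with $M$ has an accepting lasso. One can be guessed on the fly, in space polynomial in $|\psi|$ and the number of summaries. Savitch's theorem completes the proof of Theorem 6. ∎

## 4 Single-agent setting

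For one agent, a summary is a triple $(s,I,o)$, where $I\subseteq S$ is her *information set*. The procedure above may hold many such sets at once, since each moment at which she could have switched yields its own. We now determine when this is unavoidable.

Fix a partial order $\sqsubseteq$ on $\mathcal O$, read "at least as fine as". A model *respects* it if $o\sqsubseteq o'$ implies ${\sim_o}\subseteq{\sim_{o'}}$.

**Definition 7 (Policies).** A *scenario* is a nonempty word $o_0\dots o_d$ over $\mathcal O$ in which adjacent letters differ. It is *monotone* if $o_0\sqsubseteq\dots\sqsubseteq o_d$ or $o_d\sqsubseteq\dots\sqsubseteq o_0$. A *policy* is a finite nonempty set of scenarios closed under nonempty prefixes.

Each branch of the formula in an instance $(M,\varphi)$ yields a scenario: write the initial observation, then the observations of the operators $\Delta$ on the branch, and merge adjacent repetitions. For a policy $P$, let $\mathrm{MC}(P)$ be single-agent model checking restricted to instances that respect $\sqsubseteq$ and whose scenarios all lie in $P$.

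**Theorem 8.** *If every scenario of $P$ is monotone, then $\mathrm{MC}(P)$ is PSPACE-complete. Otherwise it is EXPSPACE-complete, and it is hard already for a fixed formula with one occurrence of $\mathsf K$.*

### 4.1 Monotone changes

Along one history, monotone changes produce only polynomially many information sets, however long the history is.

**Lemma 9.** *Let $M$ respect $\sqsubseteq$, let $o_0\dots o_d$ be monotone with $d\ge1$, let $s_0\dots s_t$ be a history, and let $I\subseteq S$. For $0=t_0\le t_1\le\dots\le t_d\le t_{d+1}=t$, let $J(t_1,\dots,t_d)$ be the set of last states of histories $q_0\dots q_t$ such that $q_0\in I$ and $q_u\sim_{o_i}s_u$ whenever $t_i\le u\le t_{i+1}$. Then $J$ takes at most $(d|S|^2+1)^{2^{d-1}}$ values.*

*Proof.* Put $x_i=t_i+1$ if the scenario gets coarser, and $x_i=t_i$ if it gets finer. Only the finest observation used at time $u$ matters. In both cases its index is
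$$g_x(u)=|\{i\in\{1,\dots,d\}: x_i\le u\}|.$$

Let $N=d|S|^2+1$, and suppose that $J$ takes more than $N^{2^{d-1}}$ values. Choose one tuple $x$ for each value, and sort these tuples by first coordinate. By the Erdős–Szekeres theorem [4], a sequence of more than $m^2$ numbers has a weakly monotone subsequence of more than $m$ terms. Applying this to the other $d-1$ coordinates leaves a sequence of more than $N$ tuples, along which each coordinate is weakly monotone.

Assign each coordinate a direction accordingly, and group the coordinates into maximal consecutive blocks of equal direction. Let $m\le d$ be the number of blocks.

Suppose that block $\ell<m$ ends with coordinate $i$. Then $x_i$ and $x_{i+1}$ move in opposite directions, so the intervals $[x_i,x_{i+1}]$ are nested and have a common integer point $c_\ell$. Put $c_0=0$ and $c_m=t+1$. In every tuple of the sequence, the coordinates of block $\ell$ lie in $[c_{\ell-1},c_\ell]$.

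For $u\in[c_{\ell-1},c_\ell)$, the value $g_x(u)$ counts all coordinates of earlier blocks and none of later blocks. Along the sequence it therefore moves monotonically, in a direction that depends only on $\ell$.

For each nonempty segment $[c_{\ell-1},c_\ell)$, let $R_\ell(x)\subseteq S^2$ relate the first and last states of the histories $(q_u)$, indexed by this segment, that satisfy $q_u\sim_{o_{g_x(u)}}s_u$ throughout. The relations $\sim_{o_i}$ form a monotone chain, so $R_\ell(x)$ only grows or only shrinks along the sequence. It thus changes at most $|S|^2$ times.

The value of $J$ is the image of $I$ under the composition of these relations, with one transition between consecutive segments. So it changes at most $d|S|^2$ times and takes at most $N$ values along the sequence. This is a contradiction. ∎

*Proof of Theorem 8, monotone case.* Hardness is inherited from LTL [11]. For membership we run the procedure of Section 3 without tables, evaluating a history subformula at $(s,I,o)$ by a recursive call whenever it is needed.

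Consider the lasso search for $\mathsf A\psi$ from $(s_0,I,o)$. It suffices to guess successor sets among the states that occur in the transition formulas of the current states. After reading $s_1\dots s_t$, every state $(\chi,\sigma)$ that is held then has the following form. The summary $\sigma$ arises from $(s_0,I,o)$ by these $t$ transitions, interleaved with the changes on the branch from $\psi$ to $\chi$, each performed once.

A change to the current observation has no effect. The other changes, preceded by $o$, form a factor of a scenario of $P$. This factor is monotone and has at most $|\mathcal O|$ letters. For each $\chi$, Lemma 9 leaves polynomially many possibilities for $\sigma$, and there is just one if no change occurs.

So the search needs polynomial space apart from its recursive calls, and by Savitch's theorem it can be made deterministic. The recursion depth is at most $|\varphi|$. ∎

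### 4.2 Non-monotone changes

We go through a problem on automata. Its proof uses the classical addressing technique for regular expressions with intersection [6].

**Lemma 10.** *Given an NFA $\mathcal A$ over an alphabet $\Sigma$ and a letter $d_0$, it is EXPSPACE-hard to decide whether some word of $d_0\Sigma^\omega$ has all its factors accepted by $\mathcal A$.*

*Proof.* Apply Lemma 5 with $k=1$, and let $\Sigma=D\uplus\{0,1\}$. Encode a tiling of width $2^n$ by writing after each $f_i$ the $n$ bits of $i\bmod2^n$, least significant first. With $u,u'$ ranging over $\{0,1\}^n$ and $d,d'$ over $D$, forbid the following words:

1. words of length $n+2$ that start with a tile and are not of the form $dud'$ with $(d,d')\in\mathrm{Hor}$;
2. words $du$ for which exactly one of $d\in B$ and $u=0^n$ holds;
3. words $y_1\dots y_{n+3}$, with $y_2$ a bit, that violate the increment rule "$y_{n+3}\ne y_2$ if and only if $y_1\in D$ or $(y_1,y_{n+2})=(1,0)$";
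4. words $duyd'u'$ with $y\in\Sigma^*$, $u=u'$, $(d,d')\notin\mathrm{Ver}$, and exactly one border tile in $yd'$.

A word of $d_0\Sigma^\omega$ has no forbidden factor if and only if it encodes a tiling of width $2^n$.

The first three sets have DFAs of polynomial size. The complement of the fourth has an NFA of polynomial size, which guesses the condition that fails; for $u\neq u'$ it guesses a position where they differ. Let $\mathcal A$ be the product of the automata for the four complements. Since EXPSPACE is closed under complement, the lemma follows. ∎

*Proof of Theorem 8, non-monotone case.* Membership is Theorem 6. For hardness we build a model in which the change of observation starts a copy of $\mathcal A$ inside the agent's information set.

**The formula.** A non-monotone scenario of $P$ has a prefix $o_0\dots o_j$, with $o_j=o$, that continues in one of three ways:

- (i) by $o'$, incomparable with $o$;
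- (ii) by $o'o''$, with $o'$ strictly coarser than both $o$ and $o''$;
- (iii) by $o'o''$, with $o'$ strictly finer than both $o$ and $o''$.

In case (i) put $c=0$ and $\mathsf{Sw}=\Delta^{o'}$. In the other cases put $c=2$ and $\mathsf{Sw}=\Delta^{o'}\mathsf{XX}\Delta^{o''}$. Take $o_0$ as the initial observation, and let
$$\Phi=\Delta^{o_1}\cdots\Delta^{o_j}\,\mathsf{A\,F\,Sw\,F\,K}p .$$
The scenario of $\Phi$ is in $P$. If $\mathsf{Sw}$ starts at time $t$, the set of observations used at time $u\ge1$ is $U(u-t)$, where $U(i)$ is as follows.

| | $i<0$ | $i=0$ | $i=1$ | $i=2$ | $i>2$ |
|---|---|---|---|---|---|
| (i) | $o$ | $o,o'$ | $o'$ | $o'$ | $o'$ |
| (ii), (iii) | $o$ | $o,o'$ | $o'$ | $o',o''$ | $o''$ |

Let $H(i)=\{e\in\mathcal O\mid e'\sqsubseteq e\text{ for some }e'\in U(i)\}$. This set is constant for $i\le-1$ and for $i\ge c+1$.

**The model.** Take an instance of Lemma 10 and add letters $\triangleright_0,\dots,\triangleright_{c+1}$. Modify $\mathcal A$ so that it is complete, has one initial state $q_0$, and also accepts every word that starts with $\triangleright_{c+1}$. The model has two parts, with no transition between them.

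The *main* states are the letters. The transitions are $\triangleright_0\to\dots\to\triangleright_{c+1}\to d_0$ and all pairs in $\Sigma^2$. The initial state is $\triangleright_0$.

The *shadow* states are triples $(\gamma,i,q)$ of a letter, a *phase* $i\in\{-1,\dots,c+1\}$ and a state of $\mathcal A$. We require $q=q_0$ if $i\le c$, and $i\le0$ if $\gamma=\triangleright_0$. There is a transition $(\gamma,i,q)\to(\gamma',i',q')$ when all of the following hold:

- $\gamma'\ne\triangleright_0$;
- $i'=\min(i+1,c+1)$ or $i'=i=-1$;
- if $i'=c+1$, then $\mathcal A$ can go from $q$ to $q'$ on $\gamma'$.

An observation $e$ shows only the letter in main states, in shadow states with letter $\triangleright_0$, and in shadow states whose phase $i$ satisfies $e\in H(i)$. In every other state it shows the whole state. Each $H(i)$ is upward closed, so the model respects $\sqsubseteq$.

The proposition $p$ is false exactly in the shadow states with $i\ge c$ and $q$ accepting.

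**Correctness.** The paths from the initial state are the words $w_0w_1\dots=\triangleright_0\cdots\triangleright_{c+1}\,y$ with $y\in d_0\Sigma^\omega$. Let $\mathsf{Sw}$ start at time $t$, and evaluate $\mathsf Kp$ at a time $t'\ge t+c$.

A history that refutes $\mathsf Kp$ is a shadow history with letters $w_0\dots w_{t'}$. It is in phase 0 at a unique time $x$, with $x+c\le t'$, and it carries an accepting run of $\mathcal A$ on $w_{x+c+1}\dots w_{t'}$. Such a history is indistinguishable from the actual one if and only if
$$U(u-t)\subseteq H(u-x)\quad\text{for all }1\le u\le t'.\tag{$*$}$$
This holds if $x=t$. For $t\ge1$ and $x\ne t$ it fails:

- (i) If $x>t$, take $u=x-1$. Then $o'$ is used at $u$, and $o'\notin H(-1)$. If $x<t$, take $u=x+1$. Then $o$ is used at $u$, and $o\notin H(1)$.
- (ii) Take $u=x+1$. As $u\ne t+1$, one of $o,o''$ is used at $u$. Neither is in $H(1)$.
- (iii) Take $u\in[t,t+2]\setminus[x,x+2]$. Then $o'$ is used at $u$. But $H(u-x)$ is the upward closure of $o$ or of $o''$, so it does not contain $o'$.

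Hence for $t\ge1$, the formula $\mathsf Kp$ fails at $t'$ if and only if $\mathcal A$ accepts $w_{t+c+1}\dots w_{t'}$. As $t\geq1$ and $t'$ vary, these words are exactly the factors of $y$. For $t=0$ the corresponding word is empty or starts with $\triangleright_{c+1}$, so $x=0$ refutes $\mathsf Kp$ as soon as $\mathcal A$ accepts the empty word.

Therefore $M\not\models\Phi$ if and only if some $y\in d_0\Sigma^\omega$ has all its factors accepted. ∎

Case (i) with $j=0$ gives the formula of the introduction.

**Corollary 11.** *For one agent and two observations, model checking the fixed formula $\Phi_1=\mathsf{A\,F}\,\Delta^{o'}\mathsf{F\,K}p$ is EXPSPACE-complete.*

## 5 Multi-agent setting

Monotonicity no longer helps when one agent reasons about the knowledge of another. We use two agents $a,b$ and three observations $o_a,o,o'$. Agent $a$ always has $o_a$.

**Theorem 12.** *For each $k\ge2$ there is a fixed formula $\Phi_k=\mathsf{A\,F}\,\Delta_b^{o'}\psi_k$ of knowledge depth $k$, with no $\Delta$ and no path quantifier in $\psi_k$, whose model-checking problem is $k$-EXPSPACE-complete. Hardness holds on models where $b$ starts with $o$ and ${\sim_o}\subseteq{\sim_{o'}}$. The same is true for a formula in which $b$ changes from $o'$ to $o$.*

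Membership follows from Theorem 6. For hardness, we first show that a formula of depth $k$ can test the factor read since the change. We then use such tests to check a tiling. Letting two agents see alternate tracks follows the lower bounds for static observations [13, 3]. What is new is the way the time of the change is recovered.

### 5.1 Testing the factor read since the change

A *transducer* over $\Gamma$ is an NFA over $\Gamma\times\Gamma$. It relates input and output words of equal length. A *$k$-test* is a sequence $R_1,\dots,R_k$ of transducers. It defines
$$L_0=\Gamma^*,\qquad L_j=\{y\mid\text{there is no }y'\in L_{j-1}\text{ with }(y,y')\in R_j\},$$
and it *accepts* the words of $L_k$.

**Lemma 13.** *Fix $k\ge2$ and $\ell\geq1$. There are formulas $\theta^1,\dots,\theta^\ell$ of knowledge depth $k$, built from propositions, Boolean connectives, $\mathsf K_a$ and $\mathsf K_b$, with the following property. Given $d_0\in\Sigma\subseteq\Gamma$ and $\ell$ $k$-tests over $\Gamma$, one can build in polynomial time a model with ${\sim_o}\subseteq{\sim_{o'}}$ such that:*

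1. *the letters of $\Sigma$ are states, and the paths from $s^\iota$ that visit one of them are exactly the $s^\iota w_1w_2\dots$ with $w\in d_0\Sigma^\omega$;*
2. *if $b$ changes from $o$ to $o'$ at time $t<t'$, then $\theta^i$ holds at $s^\iota w_1\dots w_{t'}$ if and only if the $i$-th test accepts $w_{t+1}\dots w_{t'}$.*

*Proof.* We treat one test. For several, take disjoint copies of the auxiliary states and propositions. Let $\bot$ be a new letter, and define the transducers
$$\begin{aligned}R'_j&=\{(\bot^xy,\bot^xy')\mid x\ge0,\ (y,y')\in R_j\}\quad\text{for }j<k,\\ R'_k&=\{(zy,\bot^{|z|}y')\mid z\in\Gamma^*,\ (y,y')\in R_k,\ y\text{ nonempty}\}.\end{aligned}$$
We also use two *probes* $P_0$ and $P_1$, which are NFAs over $(\Gamma\cup\{\bot\})\times\{0,1\}$. The probe $P_i$ accepts the words whose first component is $\bot^xy$ for some $x\geq0$ and $y\in\Gamma^+$, and whose second component has a single 1, at position $x+i$. Positions are numbered from 1. Make all these automata complete by adding rejecting sinks.

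**The model.** Its states are $s^\iota$, the letters of $\Sigma$, and the transitions of these automata. From $s^\iota$ one can move to $d_0$, or to any automaton transition that leaves an initial state. A letter is followed by any letter of $\Sigma$. An automaton transition is followed by any transition that leaves its target.

The proposition $\mathit{acc}_j$ marks the transitions of $R'_j$ that enter an accepting state, and $\mathit{pr}_i$ does the same for $P_i$.

Let $a_j=a$ if $k-j$ is even, and $a_j=b$ otherwise. The state $s^\iota$ is alone in its class for all observations, so only histories that start there matter. Elsewhere $o_a$ and $o'$ show the following to their respective agents:

- in a letter of $\Sigma$, that letter;
- in a transition of $R'_j$, the input letter to $a_j$ and the output letter to the other agent;
- in a transition of a probe, the first component.

The observation $o$ shows what $o'$ shows, together with one bit. This bit is the second component in a probe, and 0 elsewhere.

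**The formula.** Put $\theta_0=\top$ and $\theta_j=\mathsf K_{a_j}\neg(\mathit{acc}_j\wedge\theta_{j-1})$ for $0<j<k$, and let
$$\mathit{sync}=\mathsf K_b\neg\mathit{pr}_0\wedge\neg\mathsf K_b\neg\mathit{pr}_1,\qquad\theta=\mathsf K_a\neg(\mathit{acc}_k\wedge\mathit{sync}\wedge\theta_{k-1}).$$
Since $k\geq2$, the formula $\theta$ has knowledge depth $k$.

**Correctness.** Let $j<k$, and consider a history that is an accepting run of $R'_{j+1}$ with output $\bot^xy$. If $j\ge1$, the histories that satisfy $\mathit{acc}_j$ and that $a_j$ cannot distinguish from it are the accepting runs of $R'_j$ with input $\bot^xy$. By induction on $j$, the formula $\theta_j$ holds at this history if and only if $y\in L_j$.

Now consider an accepting run of $R'_k$ with output $\bot^xy$. Agent $b$ sees this output, and she sees the extra bit, which is 0, exactly up to time $t$. So she considers $\mathit{pr}_i$ possible if and only if $x+i>t$. Thus $\mathit{sync}$ holds if and only if $x=t$.

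At $s^\iota w_1\dots w_{t'}$, the accepting runs of $R'_k$ that $a$ considers possible are those with input $w_1\dots w_{t'}$. So $\theta$ says that $R_k$ has no output in $L_{k-1}$ on input $w_{t+1}\dots w_{t'}$, as required. ∎

### 5.2 Comparing addresses

We use nested addresses in the style of [12, 5]. The *0-code* of $i<n$ is a letter $\langle i\rangle_0$. For $1\le j\le k$, let $e=\exp_{j-1}(n)$. The *$j$-code* of a number $m<\exp_j(n)$ with bits $m_0,\dots,m_{e-1}$ is
$$\langle m\rangle_j=[_j\ \langle0\rangle_{j-1}\,m_0\ \cdots\ \langle e-1\rangle_{j-1}\,m_{e-1}\ ]_j .$$
Let $C$ be the alphabet of these codes, and let $\square$ be a new letter, the blank. A *$j$-pair* for $(m,m')$ is a word of $\square^*\langle m\rangle_j\square^*\langle m'\rangle_j\square^*$.

Let $E_j$ be a transducer that acts on $j$-pairs as follows. It selects one $(j-1)$-code inside each of the two $j$-codes, checks that the bits following them differ, and replaces all letters outside the selected codes by blanks. For $j=1$ it also checks that the two selected letters are equal. Every state has a loop labelled $(\square,\square)$, and no other transition reads a blank. Such a transducer needs $O(n)$ states. Let $\mathrm{Eq}_j$ be the language $L_j$ of the test $E_1,\dots,E_k$.

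**Lemma 14.** *For arbitrary words, membership in $\mathrm{Eq}_j$ is unaffected by inserting or deleting blanks. For $j\ge1$, a $j$-pair for $(m,m')$ is in $\mathrm{Eq}_j$ if and only if $m=m'$.*

*Proof.* Inserting blanks in an input of $E_j$ inserts them at the same places in all its outputs. The first claim follows by induction.

The transducer $E_1$ has an output on a 1-pair if and only if $m_i\ne m'_i$ for some $i$. For $j>1$, the outputs of $E_j$ are $(j-1)$-pairs, one for each $(i,i')$ with $m_i\ne m'_{i'}$. By induction such an output is in $\mathrm{Eq}_{j-1}$ if and only if $i=i'$. So no output is in $\mathrm{Eq}_{j-1}$ exactly when $m=m'$. ∎

### 5.3 Proof of Theorem 12

Take a language $L$ in $k$-EXPSPACE, a word $z$, and the tiling system and number $n$ of Lemma 5. Let $\Sigma=D\uplus C$ and $\Gamma=\Sigma\cup\{\square\}$. A word of $d_0\Sigma^\omega$ with infinitely many tiles decomposes uniquely as $f_0\alpha_0f_1\alpha_1\cdots$, with $f_i\in D$ and $\alpha_i\in C^*$.

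We will not check that the $\alpha_i$ are codes. As in lower bounds for data words [9], it suffices that a match between two addresses propagates to the next two.

A *window* is a word of the form
$$f_i\alpha_i\cdots f_j\alpha_jf_{j+1}\alpha_{j+1}f_{j+2}\qquad\text{with }i<j.$$
We use five tests. The first rejects all other words, so the remaining four matter only on windows.

- $G_1$: the word is a window, and exactly one of $f_{i+1},\dots,f_j$ is in $B$.
- $G_2$: $f_i\in B$ and $f_j\in B$.
- $G_3$: $(f_i,f_{i+1})\in\mathrm{Hor}$, $(f_i,f_j)\in\mathrm{Ver}$, and $f_{i+1}\in B\Leftrightarrow f_{j+1}\in B$.
- $Q_1$: $\alpha_i\alpha_j\in\mathrm{Eq}_k$.
- $Q_2$: $\alpha_{i+1}\alpha_{j+1}\in\mathrm{Eq}_k$.

Each is a $k$-test of polynomial size. The first three are given by DFAs of polynomial size; take $R_k$ to be the identity on the rejected words, and all other transducers empty. For $Q_1$ and $Q_2$, the first $k-1$ transducers are $E_1,\dots,E_{k-1}$. The last one guesses the unique decomposition of the window, blanks everything outside the two addresses, and applies $E_k$ to the result. This is correct by the first claim of Lemma 14.

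Call a word *bad* if it satisfies
$$G_1\wedge(G_2\vee Q_1)\wedge\neg(G_3\wedge Q_2).$$
Let $\theta_{\rm bad}$ be the same Boolean combination of the five formulas of Lemma 13. In the model $M$ of that lemma, let a new proposition $\mathit{bd}$ mark the states in $B$. Put
$$\Phi_k=\mathsf{A\,F}\,\Delta_b^{o'}\big(\mathsf G\neg\mathit{bd}\ \vee\ \mathsf{X\,F}\,\theta_{\rm bad}\big).$$
Then $M\not\models\Phi_k$ if and only if some word of $d_0\Sigma^\omega$ has infinitely many border tiles and no bad factor. We show that such a word exists if and only if $z\notin L$.

Suppose that $z\notin L$. Take a tiling of width $W=\exp_k(n)$, and put $\alpha_i=\langle i\bmod W\rangle_k$. If a window satisfies $G_2\vee Q_1$, then $i\equiv j\pmod W$ by Lemma 14. If it also satisfies $G_1$, then $j=i+W$, so it satisfies $G_3\wedge Q_2$. Thus no factor is bad.

Conversely, take such a word, and let $W>0$ be least with $f_W\in B$. We show by induction on $i$ that the window with indices $(i,i+W)$ satisfies $G_1\wedge(G_2\vee Q_1)$. For $i=0$ it satisfies $G_1\wedge G_2$. If the claim holds for $i$, then this window, not being bad, satisfies $G_3\wedge Q_2$. Its property $Q_2$ is the property $Q_1$ of the next window. The last condition of $G_3$ carries $G_1$ over to the next window.

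So $G_3$ holds for all these windows. Hence $f_0f_1\dots$ is a tiling of width $W$, and $z\notin L$.

**Gaining information.** Now let $b$ change from $o'$ to $o$ at time $t$, so that she sees the extra bit exactly from time $t$ on. Let $P_0$ also accept when $x=0$ and the second component contains no 1. Replace $\mathit{sync}$ by $\neg\mathsf K_b\neg\mathit{pr}_0\wedge\mathsf K_b\neg\mathit{pr}_1$.

The first conjunct says that $x=0$ or $x<t$, and the second says that $x+1\ge t$. Together they say $x=\max(t-1,0)$. The tested words are factors of $w$ and include all factors of length at least two, hence all windows. The rest of the proof is unchanged. ∎

## 6 Expressivity and elimination of observation change

By Corollary 11 and Theorem 12, the $k$-EXPTIME bounds of [1] extend to path formulas only if $k$-EXPTIME equals $k$-EXPSPACE. For the reduction of [1], no assumption is needed.

**Corollary 15.** *Let $k\ge1$. There is no polynomial-time reduction from model checking $\Phi_k$ to model checking CTL\*KΔ, or CTL\*K, at alternation depth at most $k$. In particular, $\Phi_k$ is not equivalent on finite models to any CTL\*KΔ formula of alternation depth at most $k$. For one agent and at least two observations, CTL\*KΔ⁺ is strictly more expressive than CTL\*KΔ.*

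*Proof.* By Theorem 4, such a reduction would place a $k$-EXPSPACE-hard problem in $(k-1)$-EXPSPACE, contradicting the space hierarchy theorem. An equivalent formula would give a reduction that leaves the model unchanged. Finally, every single-agent formula has alternation depth at most one. ∎

## 7 Past operators

Add to path formulas the usual operators $\mathsf Y$ (yesterday) and $\mathsf S$ (since). A change may now be made at an earlier time than a previous one. Records are then no longer chronological and need not stop at the current time, but the definitions of Section 2.3 apply as they stand. Without $\Delta$, the single-agent linear-time problem is in EXPSPACE [2].

**Theorem 16.** *With past operators and $\Delta$ on path formulas, model checking is non-elementary. This holds for one agent, a fixed two-state model, and formulas of knowledge depth one whose only path quantifier is the outermost operator.*

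*Proof.* We simulate concatenation, as in the lower bound for the chop operator [10]. Consider expressions built from the letters $0$ and $1$ by union, concatenation and complement in $\{0,1\}^+$. Their nonemptiness problem is non-elementary [12]. (The version with the empty word reduces to this one with at most exponential blow-up.)

The model has states $0$ and $1$ and all four transitions, and $p$ is true only in state $1$. The initial observation $o$ shows nothing, and $o'$ shows the state. Put
$$\mathsf{Peek}\,\psi=\Delta^{o'}\Delta^o\psi,\qquad\mu=\mathsf Kp\vee\mathsf K\neg p,\qquad\mathsf{Back}\,\psi=\mathsf Y\big(\neg\mu\ \mathsf S\ (\mu\wedge\psi)\big).$$
If the record consists of peeks at a set $Z$ of times, then $\mu$ holds exactly at the times in $Z$. So $\mathsf{Back}\,\psi$ evaluates $\psi$ at the latest earlier element of $Z$.

Translate union and complement by $\vee$ and $\neg$, and let
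$$\widehat0=\neg p\wedge\mathsf X\mu,\qquad\widehat1=p\wedge\mathsf X\mu,\qquad\widehat{ef}=\mathsf X\Big(\neg\mu\ \mathsf U\ \big(\neg\mu\wedge\mathsf{Peek}(\widehat f\wedge\mathsf{Back}\,\widehat e)\big)\Big).$$
Let $i<j$ be consecutive elements of $Z$. By induction on $e$, the formula $\widehat e$ holds at time $i$ of $\pi$ if and only if $\pi_i\dots\pi_{j-1}$ matches $e$. For concatenation, the until selects any $m$ with $i<m<j$, and after the peek $i,m,j$ are consecutive elements of $Z\cup\{m\}$.

Hence $e$ is nonempty if and only if the model satisfies $\mathsf{E\,X\,Peek\,X\,F\,Peek\,Back}\,\widehat e$. ∎

## 8 Conclusion and future work

Observation change is free in CTL\*KΔ because each change abandons the current run. When the run is kept, the consequences of all possible switching times must be followed together, and this costs exactly one exponential at every alternation depth. A single agent avoids the cost precisely under monotone policies.

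Two questions remain. First, the exponent in Lemma 9 grows with the number of changes, so Theorem 8 does not cover monotone changes when the ordered set of observations is part of the input. Second, Corollary 15 leaves open whether $\Phi_1$ can be expressed in CTL\*KΔ with further agents and a higher alternation depth.
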